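\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hM}{\widehat M}
\newcommand{\hQ}{\widehat Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{ProxyFTRL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates without a Simulator for\\
Adversarial Contextual Bandits with Nonlinear Losses}
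\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with $K$ arms in which the contexts are i.i.d.\ and
an adaptive adversary picks each round's loss function from a known class. The
context distribution is unknown and cannot be sampled. We give an algorithm that
runs in polynomial time given least-squares regression over the class. With high
probability, its regret against the best policy in hindsight is
$\tilde O(\sqrt K\,T\eps)$, where $\eps$ is the critical radius of the convex
hull of the class. For hulls with metric entropy of order $r^{-p}$, $p\le2$,
this is $\tilde O(T^{(1+p)/(2+p)})$ for fixed $K$. No algorithm has a better
exponent, even with unlimited computation and a known context distribution. The
result covers monotone, $\ell_1$-bounded and kernel losses. For kernels it
improves the exponent previously obtained with a simulator. The algorithm feeds
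a full-information learner with proxy losses chosen by best response, and
computes these responses from the observed contexts by a multilevel average.
\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a context, picks one of $K$ arms,
and finds out the loss of that arm only. We consider the version in which the
contexts are i.i.d.\ while the loss function changes adversarially, as when a
stable population has changing preferences. Exp4 \citep{exp4} has low regret
here, but enumerates a set of policies. \citet{NO20} showed that polynomial time
suffices if the losses are linear and the context distribution is known, and
\citet{source} proved first- and second-order bounds in that model for
log-concave contexts. The latter paper names linearity as the extra assumption
behind its efficiency, conjectures that access to the context distribution can
be dispensed with, and asks for high-probability bounds.

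We show that, for worst-case regret, all three points can be settled at once.
Linearity can be replaced by the ability to solve least-squares problems over
the class of losses. No knowledge of the context distribution is needed, and the
bound holds with high probability against an adaptive adversary.

For linear losses in dimension $d$, \citet{LWZ23} obtained expected regret
$\tilde O(d^2\sqrt T)$ in polynomial time without a \emph{simulator}, that is,
without free samples from the context distribution. \citet{EMOW25} obtained
$\tilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$, and a first-order bound
without log-concavity when a simulator is available. These methods rely on
finite-dimensional linear estimators. \citet{NOV24} treat kernels with
eigenvalue decay $j^{-c}$, using a simulator, and obtain expected regret
$\tilde O(KT^{(c+1)/(2c)})$.

A second line of work allows arbitrary losses and assumes an oracle that
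optimizes over a class of \emph{policies} \citep{bistro}. Recently,
\citet{BH26} reached regret $\tilde O(\sqrt T)$ with a simulator, and
\citet{BuzH26} reached $\tilde O(T^{2/3})$ without one. \citet{OKK26} restrict
the adversary to a known class, as we do, but reveal its whole function after
each round and optimize over the learner's hypotheses. Policy optimization is
NP-hard already for linear classifiers \citep{GR09}, so these bandit results do
not give polynomial time even for linear losses.

Regression oracles, in contrast, are efficient for many classes. SquareCB
\citep{FR20} and FALCON \citep{SX22} reduce contextual bandits to regression,
but require the mean loss to be a fixed function. For changing losses,
\citet{FRSS22} showed that the convex hull of the model class governs the
statistical difficulty, and \citet{LWZ25} refined this theory for partly
stochastic environments. Their general algorithms are not computationally
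efficient.

\paragraph{Main Contributions.}
Let $\eps$ be the critical radius of the convex hull of the loss class. Roughly,
this is the scale at which its metric entropy equals $T\eps^2$. We prove that,
with high probability,
\begin{equation}\label{eq:intro}
  R_T=\tilde O\big(\sqrt K\,T\eps\big),
\end{equation}
using polynomially many least-squares computations and no contexts other than
the $T$ seen during play. This is the form of guarantee that FALCON gives when
the loss function never changes. Table~\ref{tab} lists examples. A lower bound
shows that the exponent of $T$ is optimal whenever the hull has fat-shattering
dimension of order $r^{-p}$ with $p\le 2$. To our knowledge, no efficient
simulator-free algorithm was known to attain the rate in any of the last three
rows.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Loss of each arm & Regression problem & Regret, up to logarithms\\
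\midrule
Linear in dimension $d$ & constrained least squares & $K\sqrt{dT}$\\
Monotone in a scalar context & isotonic regression & $K^{5/6}T^{2/3}$\\
$\ell_1$-bounded in $M$ bounded features & Lasso & $(KT)^{3/4}(\log M)^{1/4}$\\
Kernel ball, eigenvalues $O(j^{-c})$ & kernel regression & $KT^{(c+2)/(2c+2)}$\\
\bottomrule
\end{tabular}
\caption{Instances of Corollary~\ref{cor}, with losses scaled to $[0,1]$. The
last row assumes $c>1$ and uniformly bounded eigenfunctions.}\label{tab}
\end{table}

\paragraph{Techniques.}
Like \citet{NO20}, we run a separate full-information learner at every context.
We do not give it estimates of the losses. We give it \emph{proxies} from the
class, chosen so that their running sum stays close to that of the true losses.
Each proxy is a best response to a linear functional, in the spirit of
approachability \citep{Bla56,BS15}.

The main obstacle is that this functional is an expectation under the unknown
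distribution. It depends on all earlier contexts in a complicated way, so an
average over those contexts may overfit. We arrange that the complicated
dependence passes only through a lower bound on the action probabilities, which
decreases over time. A decreasing sequence has small total variation. Its recent
changes are therefore small on average and can be measured on the few contexts
that have arrived since, while its older changes can be measured on many. This
gives a multilevel Monte Carlo estimator \citep{Gil08} that is as accurate, on
average, as $T$ fresh samples per round, up to factors logarithmic in $T$ and
polynomial in $K$.

\paragraph{Outline.}
Section~\ref{sec:prelim} gives the setting and the statistical benchmark.
Section~\ref{sec:results} presents the algorithm and its guarantees.
Section~\ref{sec:analysis} proves the main theorem from four lemmas, two of
which are proved in the appendix. Section~\ref{sec:discussion} discusses
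limitations.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Let $\X$ be the context space, $\DD$ the context distribution, and
$[n]=\{1,\dots,n\}$. For functions $u,f$ and $\rho\ge0$ on $\X\times[K]$, write
\[
 (u\cdot f)(x)=\sum_a u(x,a)f(x,a),\qquad
 \ip uf=\E_{X\sim\DD}[(u\cdot f)(X)],\qquad
 \|f\|_\rho^2=\ip\rho{f^2}.
\]
Other products and quotients of functions are pointwise, and $f(x)$ is the
vector $(f(x,a))_a$. The letter $C$ denotes a universal constant that may change
between occurrences. We assume that the suprema we take are measurable.

\subsection{Setting}

The learner knows a class $\F_0$ of functions $\X\times[K]\to[0,1]$, where
$K\ge2$. Let $\F=\conv\F_0$ and $\G=\{f-f':f,f'\in\F\}$. In each round
$t\in[T]$:
\begin{enumerate}
\item The environment secretly chooses $f_t\in\F$, possibly at random and
depending on the whole past.
\item A context $X_t\sim\DD$ is drawn independently and shown to the learner.
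\item The learner draws $A_t\sim\pi_t(X_t)$ and observes a loss $\ell_t\in[0,1]$
with conditional mean $f_t(X_t,A_t)$.
\end{enumerate}
We put $Z_t=(X_t,A_t)$ and write $\E_t$ for expectation given everything that
precedes the draw of $X_t$, including $f_t$. The regret is the random variable
\[
 R_T=\sum_{t=1}^T\ell_t-\E_{X\sim\DD}\Big[\min_a\sum_{t=1}^Tf_t(X,a)\Big].
\]
The benchmark is the best of all policies $\X\to[K]$ for the realized functions
$f_t$. In particular, $\E R_T$ bounds the expected regret studied by
\citet{NO20} and \citet{source}.

\paragraph{Assumptions}
Fix a confidence level $\delta\in(0,1)$, and set
$L=\lceil\log_2(2T/\delta)\rceil$ and $N=\lceil4T^2/\delta\rceil$. Let $H(r)$ be
the logarithm of the smallest $M$ with the following property: for every set $S$
of at most $N$ contexts, there are at most $M$ members of $\F$ that form an
$r$-cover of $\F$ in the supremum norm on $S\times[K]$. We call $\eps\in(0,1]$ a
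\emph{critical radius} if
\begin{equation}\label{eq:crit}
 D:=T\eps^2\ge L\qquad\text{and}\qquad
 H(r)\le D\,\eps^2/r^2\quad\text{for all }r\in[\eps^2,\eps].
\end{equation}
The learner knows such an $\eps$. It accesses the class through a
\emph{least-squares oracle}. Given pairs $z_j\in\X\times[K]$ and real labels
$y_j$, the oracle returns an $f\in\F_0$ that minimizes $\sum_j(f(z_j)-y_j)^2$ to
within $1$. The returned function can be evaluated at any point.

\subsection{An Inefficient Algorithm and a Lower Bound}

Suppose $\F$ has an $\eps$-cover of size $e^D$ in the supremum norm on all of
$\X\times[K]$. Exp4, run on the greedy policies of the cover, then has expected
regret $O(\sqrt{KTD}+T\eps)=O(\sqrt K\,T\eps)$ against any fixed policy. This is
the rate \eqref{eq:intro}, at a cost of $e^D$ operations per round.

The convex hull cannot be avoided, even if the environment only plays members of
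$\F_0$. A class of functions on $\X$ \emph{$r$-shatters} $x_1,\dots,x_m$ if
there are levels $y_1,\dots,y_m$ such that, for every $\sigma\in\{\pm1\}^m$,
some $h$ in the class has $\sigma_j(h(x_j)-y_j)\ge r$ for all $j$. The largest
such $m$ is the fat-shattering dimension $\fat_r$. We write $\HH^K$ for the
class of all $f$ with $f(\cdot,a)\in\HH$ for every $a$.

\begin{theorem}\label{thm:lower}
Let $\HH$ be a class of functions $\X\to[\frac14,\frac34]$, and let $r>0$
satisfy $\fat_r(\conv\HH)\ge64Tr^2$. There is a distribution $\DD$ such that
every algorithm has $\E R_T\ge rT/4$ against some oblivious environment with
$f_t\in\HH^K$.
\end{theorem}

The proof is a standard hypercube argument, given in Appendix~\ref{app:rates}.

\section{Regret Bounds without a Simulator}\label{sec:results}

\subsection{Algorithm Description}

We describe the algorithm, \alg, when $T\ge K$ is a power of two.
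Appendix~\ref{app:reductions} handles other horizons. The parameters are
\[
 \gamma=L^5\,T\eps/\sqrt K,\qquad \eta=1/(40L).
\]

\paragraph{The learner at each context.}
For $v\in\mathbb R^K$, let $P(v)$ be the minimizer over the probability simplex
of
\begin{equation}\label{eq:ftrl}
 p\mapsto\sum_ap_av_a+\gamma\sum_a(Kp_a-1)\ln(Kp_a).
\end{equation}
The algorithm produces proxies $\hf_t\in\F$, with sums
$\hF_t=\sum_{s\le t}\hf_s$. They determine a \emph{floor} $\rho_t$ and a policy
$\pi_t$ at every context $x$. Let $\rho_0\equiv1/K$. Start from
$\rho=\rho_{t-1}(x)$. As long as some arm satisfies
\[
 P_a\big(\hF_{t-1}(x)-\gamma/(2\rho)\big)<\rho_a,
\]
halve $\rho_a$ for the first such arm. Call the result $\rho_t(x)$. Define
\begin{equation}\label{eq:policy}
 \pi^{(t)}_\tau(x)=P\big(\hF_{t-1}(x)-\gamma/(2\rho_\tau(x))\big)
 \quad(1\le\tau\le t),\qquad \pi_t=\pi^{(t)}_t.
\end{equation}
The floors are nonincreasing in $t$, are determined before round $t$, and
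satisfy $\rho_t\le\min\{\pi_t,1/K\}$. Hence the weight
$\omega_t=\rho_t(Z_t)/\pi_t(Z_t)$ lies in $[0,1]$.

The regularizer is the entropy plus log-barrier hybrid of \citet{BCL18}. The
bonus $\gamma/(2\rho)$ produces a negative term in the regret. This device is
due to \citet{corral}, and in additive form to \citet{FGMZ20}.

\paragraph{Multilevel averages.}
A \emph{block} is an interval $\{j2^k+1,\dots,(j+1)2^k\}\subseteq[T]$. A block
$I$ is a \emph{right block} if $j$ is odd. In that case $I^-$ denotes the
preceding block of the same length. For every block we write
$\rho_I=\rho_{\min I}$.

Let $I$ be a block, let $t\in I$, and let $w=(w_\tau)_{\tau\le t}$ be a sequence
of functions on $\X\times[K]$. \emph{Reading $w_\tau$ as $0$ for $\tau<\min I$},
define
\begin{equation}\label{eq:mlmc}
 \hM_{I,t}(w,h)=
 \sum_{\substack{m=1,2,4,\dots\\ t-m+1\ge\min I}}\ \frac1m\sum_{i=t-m+1}^t
 \big((w_{t-m+1}-w_{t-2m+1})\cdot h\big)(X_i).
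\end{equation}
The differences in \eqref{eq:mlmc} add up to $w_t$, so this is an estimate of
$\ip{w_t}h$. For $w=\rho$, each difference is averaged over contexts that
arrived after it was determined.

\paragraph{Estimating the total loss of a block.}
For a completed block $J$ and a sequence $\mathbf h=(h_t)_{t\in J}$ in $\F$, let
\begin{equation}\label{eq:gamma}
 \Gamma_J(\mathbf h)=\max_{\text{blocks }I\subseteq J}\ \sup_{g\in\G}
 \Big\{\sum_{t\in I}\Big(\omega_t\ell_tg(Z_t)-\hM_{I,t}(\rho,gh_t)\Big)
 -4\eta\,\hQ_I(g)\Big\},
\end{equation}
where $\hQ_I(g)=\sum_{t\in I}(\rho_I\cdot g^2)(X_t)$. A small value means that
no test function $g$ distinguishes $\mathbf h$ from the true losses on any
sub-block. Fitting by tests at all scales goes back to \citet{Nem85}. We use it
because a regression weighted by the floor at the end of $J$ would have weights
that depend on its own data.

\paragraph{Choosing the proxy.}
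Before each right block $I$ begins, the algorithm computes an estimate $g_I$ of
$\sum_{t\in I^-}(\hf_t-f_t)$. With $c_I=\log_2(T/|I|)$, the proxy in round $t$
minimizes the linear functional
\begin{equation}\label{eq:lambda}
 \widehat\Lambda_t(f)=\frac2\gamma\sum_{\text{right blocks }I\ni t}
 c_I\,\hM_{I,t}(\rho,g_If)\ -\ \hM_{[T],t}(\pi^{(t)},f).
\end{equation}
The first term corrects earlier discrepancies between proxies and true losses.
The second favors proxies that charge the current policy heavily.

\begin{algorithm}[h]
\caption{\alg}
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Observe $X_t$, draw $A_t\sim\pi_t(X_t)$ as defined in \eqref{eq:policy},
and observe $\ell_t$.
\item Choose $\hf_t\in\F$ minimizing $\widehat\Lambda_t$ to within $1/T$.
\item If $t<T$, let $I$ be the unique right block that starts at $t+1$. Find a
sequence $(h_s)_{s\in I^-}$ in $\F$ minimizing $\Gamma_{I^-}$ to within $1$, and
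set $g_I=\sum_{s\in I^-}(\hf_s-h_s)$.
\end{enumerate}
\end{algorithm}

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $\eps$ be a critical radius. For every context distribution and every
adaptive environment, with probability at least $1-\delta$, \alg\ satisfies
\[
 R_T\le C\,L^6\sqrt K\,T\eps .
\]
It uses no contexts other than $X_1,\dots,X_T$. Its numbers of oracle calls and
other operations are polynomial in $K$, $T$ and $L$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\F_0=\HH^K$, where $\fat_r(\conv\HH)\le Ar^{-p}$ for all $r\in(0,1]$, with
$A\ge1$ and $0\le p\le2$. With probability at least $1-\delta$,
\[
 R_T\le C\,L^7\sqrt K\,(KA)^{\frac1{2+p}}\,T^{\frac{1+p}{2+p}} .
\]
\end{corollary}

If $\HH$ has values in $[\frac14,\frac34]$ and
$\fat_r(\conv\HH)=\Theta(r^{-p})$ as $r\to0$, then Theorem~\ref{thm:lower} with
$r$ of order $T^{-1/(2+p)}$ gives a lower bound of order $T^{(1+p)/(2+p)}$. So
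for fixed $K$ and $p\le2$, \alg\ is minimax optimal up to logarithms for
\emph{each} such class.

\subsection{Computational Efficiency}

We work with real arithmetic and count an evaluation of $P$, which is a smooth
convex problem in $K$ variables, as one operation. The floors at a new context
are found by replaying the stored proxies there. By Lemma~\ref{lem:local} below,
this involves at most $KL$ halvings.

Both \eqref{eq:gamma} and \eqref{eq:lambda} depend on their arguments only
through the values at the $n\le KT$ pairs $z_j$ formed from observed contexts,
and their coefficients are polynomially bounded. With labels $y_j=-Bb_j$, the
oracle minimizes $2B\sum_jb_jf(z_j)+\sum_jf(z_j)^2$ to within $1$. It therefore
minimizes $\sum_jb_jf(z_j)$ to within $(n+1)/(2B)$ over $\F_0$, and hence over
$\F$. Step~2 is one such call.

Step~3 is a convex problem, since $\Gamma_J$ is a supremum of affine functions.
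Its diameter and Lipschitz constant are polynomial. The projected subgradient
method thus solves it in polynomially many steps, given subgradients and
projections of inverse polynomial accuracy. A subgradient is obtained by
maximizing a concave quadratic over $\G$ for each $I\subseteq J$. A projection
minimizes a convex quadratic over $\F$ for each $t\in J$. The Frank--Wolfe
method does both with polynomially many approximate linear minimizations
\citep{Jag13}. Its outputs are explicit convex combinations of oracle answers,
so they can be evaluated at future contexts.

\section{Analysis}\label{sec:analysis}

By Appendix~\ref{app:reductions}, we may assume that $T\ge K$ is a power of two
and that $\DD$ is supported on at most $N$ points. Supremum norms are taken over
this support. Note that $T\eps=\sqrt{DT}$, that $K\gamma\ge\max\{2,T\eps\}$, and
that there are at most $L$ block lengths.

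The first lemma bounds the regret on the proxies. It is proved in
Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:local}
For all $v,v'$ we have $\|P(v)-P(v')\|_1\le\|v-v'\|_\infty/(K\gamma)$. At every
context $x$, each arm's floor is halved at most $L$ times, and every arm $a$
satisfies
\[
 \sum_{t=1}^T(\pi_t\cdot\hf_t)(x)\le\hF_T(x,a)-\frac\gamma{2\rho_T(x,a)}+B_0,
 \qquad B_0=5\gamma KL+\frac T{K\gamma}.
\]
\end{lemma}

The second lemma is deterministic. It adapts the dyadic decomposition of the
Rademacher--Menshov inequality to decreasing weights. Given functions
$\Delta_t\in\G$, write $\Delta_B=\sum_{t\in B}\Delta_t$ for any set of rounds
$B$. Define the \emph{energy} of a block $B$ by
\[
 \En_B=\sum_{t\in B}\ip{\rho_t}{\Delta_{B\cap[t]}^2-\Delta_{B\cap[t-1]}^2}.
\]

\begin{lemma}\label{lem:energy}
Fix a block $J$, and let $\En$ be the sum of $\En_B$ over all blocks
$B\subseteq J$. Let $I$ range over the right blocks strictly contained in $J$.
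Then:
\begin{enumerate}
\item[(i)] $\|\Delta_J\|^2_{\rho_{\max J}}\le\En$ and
$\sum_I\|\Delta_{I^-}\|^2_{\rho_I}\le\En$.
\item[(ii)] For any functions $e_I$,
$\ \sum_I\big|\sum_{t\in I}\ip{\rho_te_I}{\Delta_t}\big|
 \le\big(\En\sum_I\|e_I\|^2_{\rho_I}\big)^{1/2}$.
\item[(iii)] $\En\le L|J|+2\sum_I\log_2(|J|/|I|)
 \sum_{t\in I}\ip{\rho_t\Delta_{I^-}}{\Delta_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a block $B$, put $\mu_t=\rho_t-\rho_{t+1}$ for $t<\max B$, and
$\mu_{\max B}=\rho_{\max B}$. These functions are nonnegative and sum over $B$
to $\rho_B$. Summation by parts gives
\[
 \En_B=\sum_{t\in B}\ip{\mu_t}{\Delta^2_{B\cap[t]}},\qquad
 \sum_{t\in B}\rho_t\Delta_t=\sum_{t\in B}\mu_t\Delta_{B\cap[t]}.
\]
The first identity shows that $\En_B\ge\|\Delta_B\|^2_{\rho_{\max B}}\ge0$.
Since $\rho_I\le\rho_{\max I^-}$, this proves (i). The two identities and
Cauchy--Schwarz give
$|\sum_{t\in I}\ip{\rho_te_I}{\Delta_t}|\le\|e_I\|_{\rho_I}\sqrt{\En_I}$.
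Applying Cauchy--Schwarz over $I$ proves (ii).

For (iii), write
$\En_B=\sum_{t\in B}\ip{\rho_t}{\Delta_t^2+2\Delta_{B\cap[t-1]}\Delta_t}$ and
note that $\ip{\rho_t}{\Delta_t^2}\le1$. The set $B\cap[t-1]$ is the disjoint
union of the blocks $I^-$ over right blocks $I$ with $t\in I\subsetneq B$. Each
$I$ is strictly contained in $\log_2(|J|/|I|)$ blocks $B\subseteq J$. Summing
over $B$ gives the claim.
\end{proof}

The third lemma contains all the probabilistic estimates, and is proved in
Appendix~\ref{app:conc}. Parts (a) and (d) take the place of a simulator. Let
$Q_I(g)=|I|\,\|g\|^2_{\rho_I}$.

\begin{lemma}\label{lem:conc}
Let $\beta=C_1L^5D$ for a large enough universal constant $C_1\ge1$. With
probability at least $1-\delta/2$, the following hold for all blocks $I$ and all
$g\in\G$:
\begin{align}
 \sum_{t\in I}\sup_{h\in\F}\big|\hM_{I,t}(\rho,gh)-\ip{\rho_t}{gh}\big|
   &\le\eta Q_I(g)+\beta,\tag{a}\\
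 \Big|\sum_{t\in I}\big(\omega_t\ell_tg(Z_t)-\ip{\rho_t}{gf_t}\big)\Big|
   &\le\eta Q_I(g)+\beta,\tag{b}\\
 \tfrac12Q_I(g)-\beta\le\hQ_I(g)&\le2Q_I(g)+\beta,\tag{c}\\
 \sum_{t=1}^T\sup_{f\in\F}\big|\hM_{[T],t}(\pi^{(t)},f)-\ip{\pi_t}f\big|
   &\le CL^3\sqrt{KDT},\tag{d}\\
 \sum_{t=1}^T\big(\ell_t-\ip{\pi_t}{f_t}\big)&\le2\sqrt{TL}.\tag{e}
\end{align}
\end{lemma}

We work on this event for the rest of the section. The fourth lemma shows that
Step~3 estimates the total loss of a block with squared error linear in its
length.

\begin{lemma}\label{lem:est}
If $\mathbf h$ minimizes $\Gamma_J$ to within $1$, then
$\|\sum_{t\in J}(f_t-h_t)\|^2_{\rho_{\max J}}\le28L^2\beta|J|$.
\end{lemma}

\begin{proof}
For the true sequence $(f_t)$, parts (a)--(c) bound the expression in braces in
\eqref{eq:gamma} by
$2\eta Q_I(g)+2\beta-4\eta(\frac12Q_I(g)-\beta)\le6\beta$. Hence
$\Gamma_J(\mathbf h)\le7\beta$. Put $\Delta_t=f_t-h_t$. Using (a)--(c) again,
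for all blocks $I\subseteq J$ and all $g\in\G$,
\[
 \sum_{t\in I}\ip{\rho_tg}{\Delta_t}
 \le7\beta+4\eta\hQ_I(g)+2\eta Q_I(g)+2\beta\le10\eta Q_I(g)+13\beta .
\]
For a right block $I\subsetneq J$, the function $g=\Delta_{I^-}/|I|$ lies in
$\G$ by convexity. Therefore
\[
 \sum_{t\in I}\ip{\rho_t\Delta_{I^-}}{\Delta_t}
 \le10\eta\|\Delta_{I^-}\|^2_{\rho_I}+13\beta|I|.
\]
The lengths of these right blocks add up to at most $L|J|/2$. By
Lemma~\ref{lem:energy}(iii) and (i),
\[
 \En\le L|J|+20L\eta\,\En+13L^2\beta|J|.
\]
Since $20L\eta=\frac12$, we get $\En\le28L^2\beta|J|$. Now apply
Lemma~\ref{lem:energy}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_t=\hf_t-f_t$, let $\En$ be the total energy of this sequence for
$J=[T]$, and let $I$ range over all right blocks. By Lemma~\ref{lem:est},
\begin{equation}\label{eq:S}
 S:=\sum_I\|g_I-\Delta_{I^-}\|^2_{\rho_I}\le14L^3\beta T.
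\end{equation}
By (e), it suffices to bound
$\bar R=\sum_t\ip{\pi_t}{f_t}-\E_X\min_a\sum_tf_t(X,a)$.

\emph{Step 1: from regret to energy.}
Apply Lemma~\ref{lem:local} at each $x$, with the arm that minimizes
$\sum_tf_t(x,a)$. Pointwise,
$\Delta_{[T]}-\gamma/(2\rho_T)\le\rho_T\Delta_{[T]}^2/(2\gamma)$. Averaging over
$x$ and using Lemma~\ref{lem:energy}(i), we obtain
\begin{equation}\label{eq:step1}
 \bar R\le B_0+\frac{\En}{2\gamma}-\sum_t\ip{\pi_t}{\Delta_t}.
\end{equation}

\emph{Step 2: linearizing the energy.}
Let $u_t=\frac2\gamma\rho_t\sum_{I\ni t}c_Ig_I$. Use
Lemma~\ref{lem:energy}(iii), and then (ii) with $e_I=\Delta_{I^-}-g_I$:
\begin{equation}\label{eq:step2}
 \frac\En\gamma
 \le\frac{LT}\gamma+\sum_t\ip{u_t}{\Delta_t}+\frac{2L}\gamma\sqrt{\En S}
 \le\frac{LT}\gamma+\sum_t\ip{u_t}{\Delta_t}
   +\frac\En{4\gamma}+\frac{4L^2S}\gamma .
\end{equation}
Adding \eqref{eq:step1} and \eqref{eq:step2} gives
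\begin{equation}\label{eq:step3}
 \bar R\le B_0+\frac{LT+4L^2S}\gamma+\sum_t\ip{u_t-\pi_t}{\Delta_t}
 -\frac\En{4\gamma}.
\end{equation}

\emph{Step 3: the best response.}
Because $f_t\in\F$, the choice of proxy ensures
$\widehat\Lambda_t(\hf_t)\le\widehat\Lambda_t(f_t)+1/T$. Hence
\begin{align*}
 \sum_t\ip{u_t-\pi_t}{\Delta_t}
 &\le1+2\sum_t\sup_{f\in\F}\big|\widehat\Lambda_t(f)-\ip{u_t-\pi_t}f\big|\\
 &\le\frac{4L}\gamma\sum_I\big(\eta\|g_I\|^2_{\rho_I}+\beta|I|\big)
   +CL^3\sqrt{KDT}\\
 &\le\frac{\En+S}{5\gamma}+\frac{2L^2\beta T}\gamma+CL^3\sqrt{KDT}.
\end{align*}
The second line uses (d), and (a) with $g=g_I/|I|\in\G$. The third uses
$\sum_I\|g_I\|^2_{\rho_I}\le2\En+2S$ and $8L\eta=\frac15$.

Substituting into \eqref{eq:step3} leaves a negative multiple of $\En$, which we
drop. By \eqref{eq:S} and $\gamma=L^5\sqrt{DT/K}$,
\[
 \bar R\le5\gamma KL+\frac{CL^{10}DT}\gamma+CL^3\sqrt{KDT}
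 \le CL^6\sqrt{KDT}=CL^6\sqrt K\,T\eps.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

For convex classes with $p\le2$, adversarial changes in the loss and ignorance
of the context distribution together leave the minimax exponent unchanged, and
least squares remains the only computational tool required. For nonconvex
classes, the cost of adversarial changes is the passage to the convex hull. This
cost can be large. Appendix~\ref{app:rates} gives a class of $O(\sqrt T)$
functions per arm that forces regret $\Omega(T^{3/4})$, whereas a fixed loss
from the same class allows $\tilde O(\sqrt T)$ \citep{SX22}.

Our bound is a worst-case bound. It does not imply the first- and second-order
bounds of \citet{source}, which are stronger for linear losses when the best
policy has small loss. Obtaining such bounds for general classes is open. One
obstacle is that different contexts may accumulate their losses at different
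times, while our blocks are shared by all contexts.

We have not optimized the logarithms or the running time, and the dependence on
$K$ is not always tight. For linear losses we get $K\sqrt{dT}$, while
$\sqrt{KdT}$ is attainable with a known distribution \citep{NO20}. For $p>2$,
condition \eqref{eq:crit} gives regret $\tilde O(T^{1-1/(2p)})$, which is
sublinear but does not match Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et al.(2017)]{corral}
A.~Agarwal, H.~Luo, B.~Neyshabur and R.~E. Schapire.
Corralling a band of bandit algorithms. \emph{COLT}, 2017.

\bibitem[Alon et al.(1997)]{ABCH97}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{J. ACM}, 44(4), 1997.

\bibitem[Auer et al.(2002)]{exp4}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
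\emph{SIAM J. Comput.}, 32(1), 2002.

\bibitem[Banihashem and Hajiaghayi(2026)]{BH26}
K.~Banihashem and M.~Hajiaghayi.
Near-optimal regret for oracle-efficient adversarial contextual bandits.
arXiv:2611.17109, 2026.

\bibitem[Bernstein and Shimkin(2015)]{BS15}
A.~Bernstein and N.~Shimkin.
Response-based approachability with applications to generalized no-regret
problems. \emph{JMLR}, 16, 2015.

\bibitem[Blackwell(1956)]{Bla56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6(1), 1956.

\bibitem[Bubeck et al.(2018)]{BCL18}
S.~Bubeck, M.~B. Cohen and Y.~Li.
Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.

\bibitem[Buzaglo and Hazan(2026)]{BuzH26}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial
outputs. arXiv:2609.33760, 2026.

\bibitem[Catoni(2012)]{Cat12}
O.~Catoni.
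Challenging the empirical mean and empirical variance: a deviation study.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4), 2012.

\bibitem[van Erven et al.(2025)]{EMOW25}
T.~van Erven, J.~Mayo, J.~Olkhovskaya and C.-Y. Wei.
An improved algorithm for adversarial linear contextual bandits via reduction.
\emph{NeurIPS}, 2025. arXiv:2508.11931.

\bibitem[Foster et al.(2020)]{FGMZ20}
D.~J. Foster, C.~Gentile, M.~Mohri and J.~Zimmert.
Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.

\bibitem[Foster and Rakhlin(2020)]{FR20}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: optimal and efficient contextual bandits with regression oracles.
\emph{ICML}, 2020.

\bibitem[Foster et al.(2022)]{FRSS22}
D.~J. Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan.
On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.

\bibitem[Giles(2008)]{Gil08}
M.~B. Giles. Multilevel Monte Carlo path simulation.
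\emph{Operations Research}, 56(3), 2008.

\bibitem[Guruswami and Raghavendra(2009)]{GR09}
V.~Guruswami and P.~Raghavendra. Hardness of learning halfspaces with noise.
\emph{SIAM J. Comput.}, 39(2), 2009.

\bibitem[Jaggi(2013)]{Jag13}
M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization.
\emph{ICML}, 2013.

\bibitem[Liu et al.(2023)]{LWZ23}
H.~Liu, C.-Y. Wei and J.~Zimmert.
Bypassing the simulator: near-optimal adversarial linear contextual bandits.
\emph{NeurIPS}, 2023.

\bibitem[Liu et al.(2025)]{LWZ25}
H.~Liu, C.-Y. Wei and J.~Zimmert.
Decision making in hybrid environments: a model aggregation approach.
arXiv:2502.05974, 2025.

\bibitem[Nemirovski(1985)]{Nem85}
A.~S. Nemirovski. Nonparametric estimation of smooth regression functions.
\emph{Soviet J. Comput. Systems Sci.}, 23(6), 1985.

\bibitem[Neu and Olkhovskaya(2020)]{NO20}
G.~Neu and J.~Olkhovskaya.
Efficient and robust algorithms for adversarial linear contextual bandits.
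\emph{COLT}, 2020.

\bibitem[Neu et al.(2024)]{NOV24}
G.~Neu, J.~Olkhovskaya and S.~Vakili.
Adversarial contextual bandits go kernelized. \emph{ALT}, 2024.

\bibitem[Okoroafor et al.(2026)]{OKK26}
P.~Okoroafor, R.~Kleinberg and M.~P. Kim.
Oracle-efficient hybrid learning with constrained adversaries.
arXiv:2603.04546, 2026.

\bibitem[Olkhovskaya et al.(2023)]{source}
J.~Olkhovskaya, J.~Mayo, T.~van Erven, G.~Neu and C.-Y. Wei.
First- and second-order bounds for adversarial linear contextual bandits.
\emph{NeurIPS}, 2023.

\bibitem[Rakhlin and Sridharan(2016)]{bistro}
A.~Rakhlin and K.~Sridharan.
BISTRO: an efficient relaxation-based method for contextual bandits.
\emph{ICML}, 2016.

\bibitem[Simchi-Levi and Xu(2022)]{SX22}
D.~Simchi-Levi and Y.~Xu.
Bypassing the monster: a faster and simpler optimal algorithm for contextual
bandits under realizability. \emph{Math. Oper. Res.}, 47(3), 2022.
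\end{thebibliography}

\appendix

\section{Two Reductions}\label{app:reductions}

\paragraph{General horizons.}
Split $[T]$ into intervals whose lengths are distinct powers of two. On an
interval of length $T'$, run a fresh copy of the algorithm with
$\eps'=\eps\sqrt{T/T'}$ and $\delta'=\delta T'/T$. This leaves $L$ and $D$
unchanged and does not increase $N$. If $\eps'>1$ or $T'<K$, then
$\sqrt K\,T'\eps'\ge T'$, so arbitrary play meets the bound on that interval.
Otherwise $\eps'$ satisfies \eqref{eq:crit}, because $\eps'\ge\eps$ and $H$ is
nonincreasing. The total regret is at most the sum of the regrets on the
intervals. Finally, $\sum\delta'=\delta$ and
$\sum T'\eps'=\eps\sqrt T\sum\sqrt{T'}\le CT\eps$.

\paragraph{Finite support.}
This step is used only in the analysis. Draw $X'_1,\dots,X'_N$ independently
from $\DD$, and let $\DD'$ be their empirical distribution. Play the game with
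$X_t=X'_{j_t}$, where the indices $j_t$ are independent and uniform on $[N]$.
Given that the indices are distinct, the contexts are i.i.d.\ from $\DD$. So the
law of the transcript, including the functions $f_t$, changes by at most
$T^2/(2N)\le\delta/8$ in total variation.

Given $X'_1,\dots,X'_N$, the contexts are i.i.d.\ from $\DD'$.
Section~\ref{sec:analysis} therefore bounds the regret defined through $\DD'$,
with failure probability $\delta/2$. It remains to compare the two benchmarks.
Apply symmetrization, the finite-class Rademacher bound on an $\eps$-cover, and
McDiarmid's inequality. With probability at least $1-\delta/8$,
\[
 \sup_{f\in\F}\Big(\E_{\DD'}\min_af(X,a)-\E_\DD\min_af(X,a)\Big)
 \le2\eps+2\sqrt{\frac{2H(\eps)}N}+\sqrt{\frac{\ln(8/\delta)}{2N}}\le C\eps .
\]
Since $\frac1T\sum_tf_t\in\F$, passing from $\DD'$ to $\DD$ adds at most
$CT\eps$ to the regret.

\section{Auxiliary Lemmas}\label{app:aux}

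\begin{proof}[Proof of Lemma~\ref{lem:local}]
Negative entropy is $1$-strongly convex on the simplex for $\|\cdot\|_1$. The
regularizer in \eqref{eq:ftrl} is therefore $K\gamma$-strongly convex, which
gives the Lipschitz bound. Let $\Phi(v)$ be the minimum value of
\eqref{eq:ftrl}, and let $\phi(y)=1/y-K\ln(Ky)$, a decreasing function. The
minimizer $p=P(v)$ is interior, so there is a number $\nu$ with
\begin{equation}\label{eq:kkt}
 v_a-\nu=\gamma\phi(p_a)\quad\text{for all }a.
\end{equation}
Fix $x$. We follow the vector $v=\hF(x)-\gamma/(2\rho)$ through all its updates,
including a last halving loop after round $T$.

\emph{Number of halvings.}
Suppose $\rho_a$ is halved while it is a smallest coordinate of $\rho$. Choose
$b$ with $p_b\ge1/K$. Then $v_a-v_b\le T$ and $\phi(p_b)\le K$. Since
$p_a<\rho_a\le1/K$, equation \eqref{eq:kkt} gives
$1/\rho_a<\phi(p_a)\le T/\gamma+K\le KT$. So no coordinate ever falls below
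$1/(2KT)\ge2^{-L}/K$, and each is halved at most $L$ times.

\emph{Cost of a halving.}
Halving $\rho_a$ replaces $v$ by the vector $v'$ whose coordinate $a$ is lower
by $\gamma/(2\rho_a)$. Let $p'=P(v')$. We claim that $p'_a\le2\rho_a$. This is
clear if $p'_a\le p_a$. Otherwise $p'_b<p_b$ for some $b\ne a$, and
\eqref{eq:kkt} gives
\[
 \phi(p'_a)=\frac{v'_a-v'_b}\gamma+\phi(p'_b)
 \ge\phi(p_a)-\frac1{2\rho_a}\ge\phi(\rho_a)-\frac1{2\rho_a}\ge\phi(2\rho_a).
\]
This proves the claim. Evaluating the objective for $v$ at $p'$ now yields
$\Phi(v)\le\Phi(v')+p'_a\gamma/(2\rho_a)\le\Phi(v')+\gamma$.

\emph{Adding a proxy.}
For $y\in[0,1]^K$, the same comparison and the Lipschitz bound give
\[
 \Phi(v+y)-\Phi(v)\ge\sum_aP_a(v+y)y_a\ge\sum_aP_a(v)y_a-\frac1{K\gamma}.
\]

\emph{Summing up.}
Initially $\Phi(v)=-\gamma K/2$. For the final vector $v$ we therefore have
\[
 \sum_t(\pi_t\cdot\hf_t)(x)\le\Phi(v)+\frac{\gamma K}2+\gamma KL+\frac T{K\gamma}.
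\]
The final $p=P(v)$ satisfies $Kp_b\ge2^{-L}$ for all $b$. By \eqref{eq:kkt},
\[
 \Phi(v)=\nu+\gamma K-\gamma\sum_b\ln(Kp_b)
 \le v_a+\gamma K\ln K+\gamma K+\gamma KL\le v_a+3\gamma KL.
\]
Since $v_a\le\hF_T(x,a)-\gamma/(2\rho_T(x,a))$, the lemma follows.
\end{proof}

We also need a uniform martingale inequality. It combines chaining with an
exponential inequality in the style of \citet{Cat12}. Let
$\psi_\lambda(y)=\min\{\lambda y^2,|y|\}$. This function is $2$-Lipschitz and
increasing in $|y|$, and $\psi_\lambda(cy)\le c^2\psi_\lambda(y)$ for $c\ge1$.

\begin{lemma}\label{lem:chain}
Let $i$ range over a fixed interval of rounds. Let $W_i$ and $Y_i(\theta)$,
$\theta\in\F^3$, be bounded random variables determined by the end of round $i$,
with $|Y_i(\theta)-Y_i(\theta')|\le W_i\|\theta-\theta'\|_\infty$ and $W_i\ge0$.
Each of the following holds for all $\theta$ simultaneously with probability at
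least $1-2^{-5L}$.
\begin{enumerate}
\item[(i)] For a fixed $\lambda>0$ and
$V_i(\theta)=\psi_\lambda(|Y_i(\theta)|+\eps W_i)$,
\[
 \Big|\sum_i\big(Y_i(\theta)-\E_iY_i(\theta)\big)\Big|
 \le16L\Big(\sum_i\big(V_i(\theta)+\E_iV_i(\theta)\big)+\frac D\lambda\Big).
\]
\item[(ii)] If $0\le Y_i\le2$ and $W_i\le4$, then each of $\sum_iY_i(\theta)$
and $\sum_i\E_iY_i(\theta)$ is at most twice the other plus $CL^2D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all real $y$ we have $e^{y-\psi_1(y)}\le1+y+\psi_1(y)$. Indeed, for
$|y|\le1$ this follows from $e^y\le1+y+y^2$, and for $|y|\ge1$ the number $1$
lies between the two sides. Since $\psi_1(\lambda y)=\lambda\psi_\lambda(y)$,
every bounded adapted sequence $\xi_i$ satisfies
\[
 \E_i\exp\big(\lambda[\xi_i-\E_i\xi_i-\psi_\lambda(\xi_i)
 -\E_i\psi_\lambda(\xi_i)]\big)\le1 .
\]
By Markov's inequality for $\xi$ and for $-\xi$, with probability at least
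$1-2e^{-u}$,
\begin{equation}\label{eq:basic}
 \Big|\sum_i(\xi_i-\E_i\xi_i)\Big|
 \le\sum_i\big(\psi_\lambda(\xi_i)+\E_i\psi_\lambda(\xi_i)\big)+\frac u\lambda .
\end{equation}

Let $k=\lceil\log_2(1/\eps)\rceil\le L-1$, and let
$r_j=\max\{2^{-j}\eps,\eps^2\}$ for $0\le j\le k$. By \eqref{eq:crit}, $\F^3$
has a fixed $r_j$-cover of size at most $\exp(3\cdot4^jD)$. Let $\theta_j$ be a
point of this cover nearest to $\theta$. Put $\xi^0_i=Y_i(\theta_0)$ and
$\xi_i^j=Y_i(\theta_j)-Y_i(\theta_{j-1})$ for $j\ge1$. As $\theta$ varies, there
are at most $\exp(6\cdot4^jD)$ sequences $\xi^j$. Apply \eqref{eq:basic} to each
of them, with $4^j\lambda$ in place of $\lambda$ and $u=12\cdot4^jD$. The total
failure probability is at most $\sum_j2\exp(-6\cdot4^jD)\le2^{-5L}$, because
$D\ge L$.

We have $\psi_\lambda(\xi_i^0)\le V_i(\theta)$. For $j\ge1$ we have
$|\xi^j_i|\le4\cdot2^{-j}\eps W_i$, so
$\psi_{4^j\lambda}(\xi^j_i)\le16V_i(\theta)$. The remainder satisfies
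\[
 |Y_i(\theta)-Y_i(\theta_k)|\le\eps^2W_i
 \le\psi_\lambda(\eps W_i)+\eps^2/\lambda,
\]
and $\sum_i\eps^2\le D$. Adding the $k+1$ bounds, the remainders and their
conditional expectations proves (i).

For (ii), take $\lambda=1/(192L)$ and note that
$V_i\le4\lambda Y_i+32\lambda\eps^2$. By (i), the two sums differ by at most one
third of their total plus $CL^2D$. Rearranging proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use at most $12TL^2$ events, each failing with probability at most $2^{-5L}$.
Their total failure probability is at most $12T\,2^{-3L}\le\delta/2$. A function
$g\in\G$ is parametrized by two members of $\F$, and unused coordinates of
$\theta$ are ignored. Let $\kappa=\eta/(C_0L^2)$ for a large universal constant
$C_0$.

\paragraph{Part (a).}
Fix a block $I$ of length $n$ and a power of two $m\le n$. As in
\eqref{eq:mlmc}, read $\rho_\tau$ as $0$ for $\tau<\min I$. For $\tau\in I$ put
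$\mu_\tau=|\rho_\tau-\rho_{\tau-m}|$. Then $\mu_\tau\le\rho_I\le1/K$. After the
first $m$ values of $\tau$, the $\mu_\tau$ telescope along each residue class
modulo $m$. Hence
\begin{equation}\label{eq:variation}
 \sum_{\tau\in I}\mu_\tau\le2m\rho_I .
\end{equation}

Consider the $m$-term of $\hM_{I,t}(\rho,gh)$, and let $\tau=t-m+1\in I$. This
term is the average over $i=\tau,\dots,t$ of
\[
 Y_i(g,h)=\big((\rho_\tau-\rho_{\tau-m})\cdot gh\big)(X_i).
\]
Both floors are determined before round $\tau$, so
$\E_iY_i=\ip{\rho_\tau-\rho_{\tau-m}}{gh}$. For fixed $t$, these means add up
over $m$ to $\ip{\rho_t}{gh}$.

We may take $W_i=3\sum_a\mu_\tau(X_i,a)$. With $G=|g|+\eps$, we then have
$|Y_i|+\eps W_i\le3(\mu_\tau\cdot G)(X_i)$, a bound that does not involve $h$.
Apply Lemma~\ref{lem:chain}(i) with $\lambda=\kappa n/m$, separately for each
$t$. Divide by $m$, take the supremum over $h$, and sum over $t$. The total
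error of the $m$-terms is at most
\begin{equation}\label{eq:mterm}
 CL\sum_{i\in I}\big(U_i(g)+\E_iU_i(g)\big)+\frac{CLD}\kappa,
 \qquad
 U_i(g)=\frac1m\sum_{\substack{\tau\in I\\ i-m<\tau\le i}}
 \psi_\lambda\big((\mu_\tau\cdot G)(X_i)\big).
\end{equation}

By Cauchy--Schwarz, $(\mu_\tau\cdot G)^2\le\mu_\tau\cdot G^2$. Each $\tau$
occurs in at most $m$ of the $U_i$, so \eqref{eq:variation} gives
\[
 \sum_{i\in I}\E_iU_i(g)\le\lambda\sum_{\tau\in I}\ip{\mu_\tau}{G^2}
 \le2\kappa n\|G\|^2_{\rho_I}\le4\kappa\big(Q_I(g)+D\big).
\]
Whatever the size of $\lambda$, the variable $U_i$ lies in $[0,2]$ and is
$4$-Lipschitz in the pair that parametrizes $g$. Lemma~\ref{lem:chain}(ii)
therefore gives $\sum_iU_i(g)\le2\sum_i\E_iU_i(g)+CL^2D$ for all $g$. Summing
\eqref{eq:mterm} over the at most $L$ values of $m$ bounds the left side of (a)
by
\[
 CL^2\kappa\,Q_I(g)+CL^2D/\kappa+CL^4D .
\]
This is at most $\eta Q_I(g)+\beta$ if $C_0$, and then $C_1$, are large enough.

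\paragraph{Part (b).}
Let $Y_t=\omega_t\ell_tg(Z_t)$ and $W_t=2$. Then $\E_tY_t=\ip{\rho_t}{gf_t}$.
Since $\omega_t\le1$, we also have
$\E_tY_t^2\le\|g\|^2_{\rho_t}\le\|g\|^2_{\rho_I}$ for $t\in I$. Apply
Lemma~\ref{lem:chain}(i) with $\lambda=\kappa$, using
$V_t\le2\kappa(Y_t^2+4\eps^2)$. Then apply Lemma~\ref{lem:chain}(ii) to $Y_t^2$.
The left side of (b) is at most
\[
 CL\kappa\big(Q_I(g)+L^2D\big)+CLD/\kappa\le\eta Q_I(g)+\beta .
\]

\paragraph{Part (c).}
Apply Lemma~\ref{lem:chain}(ii) to $Y_t=(\rho_I\cdot g^2)(X_t)$ for $t\in I$.

\paragraph{Part (d).}
Fix a power of two $m\le T$. Let $\chi_\tau(x)=1$ if $\tau\le m$ or
$\rho_\tau(x)\ne\rho_{\tau-m}(x)$, and $\chi_\tau(x)=0$ otherwise. The floor at
$x$ changes at most $KL$ times, so
\begin{equation}\label{eq:changes}
 \sum_{\tau=1}^T\chi_\tau(x)\le m(KL+1).
\end{equation}
Fix $t\ge m$ and let $\tau=t-m+1$. For $h\in\F$, put
$p_s[h]=P((t-1)h-\gamma/(2\rho_s))$ for $s\ge1$, and $p_s[h]=0$ for $s<1$. By
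convexity, there is an $h\in\F$ with $\pi^{(t)}_s=p_s[h]$ for all
$1\le s\le t$. This $h$ depends on the data, so we bound the error uniformly
over it. For $i=\tau,\dots,t$, let
\[
 Y_i(h,f)=\big((p_\tau[h]-p_{\tau-m}[h])\cdot f\big)(X_i),
 \qquad\text{so that}\qquad
 \E_iY_i=\ip{p_\tau[h]-p_{\tau-m}[h]}f .
\]
We have $|Y_i|\le\chi_\tau(X_i)$. By Lemma~\ref{lem:local} and
$T/(K\gamma)\le1/\eps$, we may take $W_i=4\chi_\tau(X_i)/\eps$. Hence
$V_i\le25\lambda\chi_\tau(X_i)$.

Apply Lemma~\ref{lem:chain}(i) for each $t$, with $\lambda=\zeta/m$ and
$\zeta=\sqrt{DT/K}$. Dividing by $m$ and summing over $t$ bounds the total error
of the $m$-terms by
\[
 \frac{CL\zeta}m\sum_{i=1}^T(U_i+\E_iU_i)+\frac{CLDT}\zeta,
 \qquad
 U_i=\frac1m\sum_{\substack{\tau\ge1\\ i-m<\tau\le i}}\chi_\tau(X_i)\in[0,1].
\]
By \eqref{eq:changes}, $\sum_i\E_iU_i\le m(KL+1)$. Since
$\E_ie^{U_i}\le e^{2\E_iU_i}$, we have $\sum_iU_i\le2\sum_i\E_iU_i+5L$ except
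with probability $e^{-5L}$. The display is then at most
$CL^2K\zeta+CLDT/\zeta\le CL^2\sqrt{KDT}$. Summing over $m$ proves (d).

\paragraph{Part (e).}
This is the Azuma--Hoeffding inequality, since $\E_t\ell_t=\ip{\pi_t}{f_t}$.
\qed

\section{The Lower Bound and the Examples}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\conv\HH$ $r$-shatter $x_1,\dots,x_m$ at levels $y$, where
$m=\lceil64Tr^2\rceil$. For every $b\in\mathbb R^m$, the witness $h$ for the
signs of $b$ has $\sum_jb_j(h(x_j)-y_j)\ge r\|b\|_1$. By the separation theorem,
the restriction of $\conv\HH$ to these points contains the cube $y+[-r,r]^m$.

Let $\DD$ be uniform on the points. For $\sigma\in\{\pm1\}^m$, choose
$f^\sigma\in(\conv\HH)^K=\conv(\HH^K)$ with $f^\sigma(x_j,1)=y_j+r\sigma_j$ and
$f^\sigma(x_j,a)=y_j$ for $a>1$. The environment draws the $f_t$ i.i.d.\ from a
distribution on $\HH^K$ with mean $f^\sigma$, and returns Bernoulli losses. Call
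a round with $X_t=x_j$ a \emph{mistake} if $A_t=1$ and $\sigma_j=1$, or if
$A_t\ne1$ and $\sigma_j=-1$. By Jensen's inequality, $\E R_T$ is at least $r$
times the expected number of mistakes.

If two sign vectors differ only in coordinate $j$, the Kullback--Leibler
divergence between the laws of the learner's observations is at most
$\frac Tm\cdot\frac{(2r)^2}{3/16}\le\frac13$. By Pinsker's inequality, their
total variation distance is below $\frac12$. For uniformly random $\sigma$, each
round is therefore a mistake with probability at least $\frac14$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \citet{ABCH97}, a $[0,1]$-valued class restricted to $N$ points has an
$r$-cover in the supremum norm whose size has logarithm at most
$C(1+\fat_{r/C})\ln^2(2N/r)$. Taking products over the arms gives
$H(r)\le CKAL^2r^{-p}$ for $1/T\le r\le1$. Let
$\eps=(CKAL^2/T)^{1/(2+p)}$. If $\eps>1$, the claimed bound exceeds $T$.
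Otherwise $T\eps^2\ge L$, and for $r\in[\eps^2,\eps]$ we have
$H(r)\le T\eps^2(\eps/r)^p\le D\eps^2/r^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{The rows of Table~\ref{tab}.}
The first three rows use standard bounds on $\fat_r$. It is $O(d)$ for linear
functions, $O(1/r)$ for monotone functions on the line, and $O(r^{-2}\log M)$
for the convex hull of $O(M)$ bounded functions.

For the last row, suppose the unit ball of the kernel space $r$-shatters $m\ge2$
points. The ball is convex and symmetric, so by the cube argument above it
interpolates $r\sigma$ for every sign vector $\sigma$. The Gram matrix $\Sigma$
is then invertible and $r^2\sigma^\top\Sigma^{-1}\sigma\le1$. Averaging over
$\sigma$ gives $\tr\Sigma^{-1}\le r^{-2}$. Now split the Mercer expansion after
$\lfloor m/2\rfloor$ terms. With bounded eigenfunctions, the tail contributes a
positive semidefinite matrix of trace $O(m^{2-c})$. So the $\lceil m/2\rceil$
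smallest eigenvalues of $\Sigma$ add up to $O(m^{2-c})$, and Cauchy--Schwarz
gives $\tr\Sigma^{-1}=\Omega(m^c)$. Hence $m=O(r^{-2/c})$, and
Corollary~\ref{cor} applies with $p=2/c$.

\paragraph{A small class that forces regret $T^{3/4}$.}
Let $m\in[2\sqrt T,4\sqrt T)$ be a power of two, and let $\X=[m]$. Let $\HH$
consist of the $2m$ functions $\frac12\pm\frac14w$, where $w$ is a row of an
$m\times m$ Hadamard matrix. Every sign vector is a combination of these rows
whose coefficients have $\ell_2$-norm $1$, and thus $\ell_1$-norm at most
$\sqrt m$. So $\conv\HH$ $r$-shatters $\X$ with $r=1/(4\sqrt m)$. Since
$64Tr^2=4T/m\le m$, Theorem~\ref{thm:lower} gives $\E R_T\ge T^{3/4}/32$.

\end{document}
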